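# The Cost of Stable Neural Operators: When Linear Complexity Is Possible

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Monte Carlo-type Neural Operator (MCNO) and related architectures aim to remove the logarithm from the cost of Fourier layers. We prove that this is impossible for several basic wave and transport equations, for any network with bounded forward and backward Jacobians. For data in a ball of $H^s(\mathbb T^d)$ and error $\varepsilon$, put $K=\varepsilon^{-1/s}$. The smallest such network has size of order $K$ for the viscous Burgers equation and $K\log K$ for the Korteweg–de Vries (KdV) equation. For KdV data of mean zero we find the order at every time $t$, and it is linear exactly when $4\pi^2t$ is rational. The order is $K^d\log K$ for the cubic wave equation in dimensions two and three, and at least that for the Euler equations. The lower bounds allow arbitrary width, depth, connectivity and random sampling. They rest on the fact that the derivatives of a stable network define a flow of bounded congestion through its graph.

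## I. Introduction

Neural operators are often compared by their cost on a grid of $N$ points. A layer of the Fourier Neural Operator [2] costs $O(N\log N)$. Multipole graph operators [3] reduce this to $O(N)$. So does the MCNO of Choutri, Chauhan, Mazhar and Jabari [1], which evaluates a learned kernel at one fixed random sample and is tested on the Burgers and KdV equations. The theorem in [1] bounds the quadrature error of a fixed kernel. It leaves open whether a network of linear cost can reach the accuracy that its grid permits.

Approximation theory has not answered this question. Herrmann, Schwab and Zech [4] prove algebraic rates for holomorphic operators, with a loss of $d$ input derivatives in the worst case. Lower bounds are known for hard members of large operator classes [5] and for linear reconstruction [6]. Recent studies of size and cost include [7], [8]. To our knowledge, none detects the logarithm for a given PDE.

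The closest results come from circuit complexity. Ailon [9] proves an $N\log N$ bound for the Fourier transform on well-conditioned linear circuits. Pippenger and Valiant [10] prove one for networks that realize all cyclic shifts by routing. Afshani, Freksen, Kamma and Larsen [11] treat shifts on general Boolean circuits, assuming the network coding conjecture. We combine products of forward and backward sensitivities, as in [9], with distance counting, as in [11]. The new step is to read these products as a flow. It needs no conjecture and applies to nonlinear, approximate computation.

**Contributions.**

- We bound the size of every stable network from below by the spreading of small perturbations under the target operator.
- We show that analytic, smoothing, translation-equivariant operators have stable ReLU networks of linear size at the accuracy of the grid.
- We determine the optimal size for both benchmark equations of [1] and for a nonlinear wave equation.
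- We rule out stable networks of linear size for the inviscid Burgers and Euler equations.

Section II fixes the model. Section III states two general theorems, Section IV applies them, and Section V concludes. The proofs are in the appendix.

## II. Stable Neural Operators

### A. Operator Approximation

Let $\mathbb T=\mathbb R/\mathbb Z$, $e_k(x)=e^{2\pi ik\cdot x}$ and $\langle k\rangle=1+|k|_\infty$. Write $\|u\|_s^2=\sum_k\langle k\rangle^{2s}|\hat u(k)|^2$ and $\|u\|=\|u\|_0$. Fix $s>d/2$ and $R>0$, and let $B$ be the real ball $\|u\|_s\le R$.

Define the sampling map $Z_nu=n^{-d/2}(u(j/n))_{j\in\mathbb Z_n^d}$. Let $\mathcal I_n$ be trigonometric interpolation, normalized as an isometry into $L^2$. For even $n$ this rescales the Nyquist modes. The standard aliasing estimate is

$$\|u-\mathcal I_nZ_nu\|\le Cn^{-s}\|u\|_s.\tag{1}$$

A network $\Psi$ approximates an operator $G$ on $\mathcal B\subset B$ with error $\varepsilon$ if

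$$\sup_{u\in\mathcal B}\|\mathcal I_n\Psi(Z_nu)-G(u)\|\le\varepsilon .$$

### B. Layers, Size and Stability

A network is a composition of layers. Each layer replaces some coordinates by an affine function of them, or applies scalar activations to them. The other coordinates pass through at no cost. Activations may be any locally Lipschitz functions, with derivative set to zero where it does not exist. The *size* counts inputs, outputs, nonzero weights and biases, and activations.

Let $J_1,\dots,J_L$ be the Jacobians of the layers. For $\kappa\ge1$, the network is **$\kappa$-stable** if, at each input $Z_nu$ with $u\in\mathcal B$ and for each $l$,

$$\|J_l\|\le\kappa,\qquad\|J_l\cdots J_1\|\le\kappa,\qquad\|J_L\cdots J_l\|\le\kappa$$

in the Euclidean operator norm. Thus neither forward perturbations nor backpropagated gradients explode. The normalized FFT is $1$-stable.

Let $\mathcal S_\kappa(\varepsilon)$ be the least size of a $\kappa$-stable network with error $\varepsilon$, over all grids. Throughout, $K=\varepsilon^{-1/s}$ and $\varepsilon$ is sufficiently small. Constants $c,C$ do not depend on $\varepsilon$, $n$ or $\kappa$.

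## III. Linear Complexity and Its Limits

### A. Bounding the Size from Below

Fix $\phi\in C_c^\infty((0,1)^d)$, possibly vector valued, with $\|\phi\|=1$. For an integer $M$, let $\psi_M$ be the $1$-periodization of $\phi(M\,\cdot)$. The functions

$$\phi_a=M^{d/2}\psi_M(\cdot-a/M),\qquad a\in\mathbb Z_M^d,$$

have disjoint supports and are orthonormal. Let $V_M$ be their span.

**Assumption III.1.** There are a random background $u_*$, a real Fourier multiplier $E_*$ of norm at most one that may depend on $u_*$, and constants $c_0,\delta_0,M_0>0$ such that, for $M\ge M_0$:

1. *Linearization:* if $v\in V_M$ and $\|v\|_s\le\delta_0$, then $u_*+v\in\mathcal B$ and
$$\|G(u_*+v)-G(u_*)-E_*v\|\le C\|v\|_s\|v\|.$$
2. *Persistence:* $\|E_*\phi_a\|\ge c_0$.

The spreading of a bump is measured by

$$\theta_M=\sup_x\ \mathbb E\,|E_*\psi_M(x)|^2 .$$

This is small if the bump disperses. It is also small if the bump stays concentrated but its destination depends on the background.

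**Theorem III.2.** *Under Assumption III.1, with $M=\lfloor cK\rfloor$,*

$$\mathcal S_\kappa(\varepsilon)\ge c\,\kappa^{-3}K^d\log(2+1/\theta_M).\tag{2}$$

*A $\kappa$-stable network with error $\varepsilon$ and $L$ layers has size at least*

$$c\,\kappa^{-L-2}K^d\,\theta_M^{-1/L}.\tag{3}$$

*Both bounds also hold for random $\kappa$-stable networks on a fixed grid, with a common size bound, whose root-mean-square error is at most $\varepsilon$ for each input.*

### B. Linear Complexity for the Nonlinear Part

**Assumption III.3.** The operator $F$ acts on real scalar functions, and there are $0<\sigma\le\beta$ such that:

1. *Analytic smoothing:* for each ball of $L^2$ centered at zero, $F$ extends to a bounded holomorphic map into $H^{\sigma-\beta}$ on the complex $H^{-\beta}$-neighborhood of that ball of some radius $\rho>0$.
2. *Equivariance:* this extension commutes with translations.
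3. *Regularity:* $s>d-\beta$.

**Theorem III.4.** *Under Assumption III.3, for every $n$ there is a $C$-stable ReLU network on the grid $\mathbb Z_n^d$, of size at most $Cn^d$, that approximates $F$ on $B$ with error $Cn^{-s}$.*

The size includes all passages between grid values and Fourier coefficients. If a flow is a linear propagator plus such an $F$, only the propagator can force superlinear cost.

## IV. Benchmark Equations

In each case $G$ maps initial data to the solution at time $t$, and $\mathcal B=B$ unless stated otherwise. We write $\mathcal S_\kappa\gtrsim f$ for $\mathcal S_\kappa\ge c\kappa^{-3}f$. We write $\mathcal S_\kappa\asymp f$ if, in addition, ReLU networks attain size $Cf$ for all $\kappa$ above a fixed constant.

### A. Burgers' Equation

Consider $u_t+uu_x=\nu u_{xx}$ on $\mathbb T$, with $t>0$ fixed.

**Theorem IV.1.**

*(a) If $\nu>0$ and $s>1/2$, then $\mathcal S_\kappa\asymp K$.*

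*(b) If $\nu=0$, $s>3/2$, and solutions from $B$ remain classical up to time $t$, then $\mathcal S_\kappa\gtrsim K\log K$.*

### B. Korteweg–de Vries Equation

*1) Problem Setup.* Consider $u_t+\frac12uu_x+u_{xxx}=0$ on $\mathbb T$, as in [1]. Put $\alpha=4\pi^2t$ and

$$Q(K)=\min\Big\{K,\ \min_{q\in\mathbb N,\ a\in\mathbb Z}\big(q+K^3|q\alpha-a|\big)\Big\}.$$

**Theorem IV.2.**

*(a) For $s>3/2$ and fixed $t\ne0$,*
$$\mathcal S_\kappa\asymp K\log K.$$
*The lower bound holds for all $s>1/2$.*

*(b) Let $s>1/2$, and let $\mathcal B$ consist of the functions in $B$ with mean zero. For each $T$, uniformly in $|t|\le T$,*
$$\mathcal S_\kappa\asymp K\log\big(1+Q(K)\big).$$

*2) Results and Comparisons.* The function $Q$ is bounded exactly when $\alpha$ is rational. These are the Talbot times, at which the linear flow is a finite combination of translations [12]. If $\alpha$ is irrational and not a Liouville number, then $Q(K)\ge cK^c$, and (b) gives $K\log K$. This covers almost every $t$. It also covers the time $t=1$ of [1], since $\pi^2$ has finite irrationality measure [13].

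An MCNO of fixed width with $L$ layers, in the sense of Section II, has size $O(n)$. The proof of (a) gives $\theta_M\le C/M$. By (3), at fixed $\kappa$ its error is at least $cn^{-sL/(L+1)}$, whatever its sample and weights. The grid permits $n^{-s}$. This is a worst-case asymptotic statement and does not conflict with the experiments of [1].

For comparison with the upper bound, the integrator of Li and Wu [14] has order $s$ in time, up to a logarithm, for $H^s$ data with $s\le1$. That guarantee calls for about $K$ time steps on $K$ modes.

Some restriction on the networks is necessary. The preprint [15] constructs unrestricted Fourier circuits of size $o(n\log n)$ along a sequence of lengths. Together with Theorem III.4, they give networks for (b) of size $o(K\log K)$ along a sequence of accuracies. Our proofs do not use [15].

### C. Wave and Euler Equations

**Theorem IV.3.** *Fix $t>0$.*

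*(a) Let $d\in\{2,3\}$ and $s>d-1/3$. Let $G(g)=u_t(t)$, where $u_{tt}-\Delta u+u^3=0$ and $(u,u_t)(0)=(0,g)$. Then $\mathcal S_\kappa\asymp K^d\log K$.*

*(b) Let $d\ge2$ and $s>d/2+1$. Let $G$ be the incompressible Euler flow on the divergence-free fields in $B$, with $t$ inside their common existence time. Then $\mathcal S_\kappa\gtrsim K^d\log K$.*

## V. Conclusion

For stable networks, linear complexity is attainable for the viscous Burgers equation and unattainable for the KdV equation on a full Sobolev ball. Either dispersion or transport at a data-dependent speed can force the logarithm, and random sampling does not remove it. Our upper bounds establish the existence of weights, with large constants, and do not address training. A matching upper bound for the Euler equations remains open.

## References

[1] S. E. Choutri, P. Chauhan, O. Mazhar, S. E. Jabari, "Monte Carlo-type neural operator for differential equations," arXiv:2510.05620.

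[2] Z. Li et al., "Fourier neural operator for parametric partial differential equations," ICLR, 2021.

[3] Z. Li et al., "Multipole graph neural operator for parametric partial differential equations," NeurIPS, 2020.

[4] L. Herrmann, C. Schwab, J. Zech, "Neural and spectral operator surrogates: unified construction and expression rate bounds," arXiv:2207.04950.

[5] S. Lanthaler, A. M. Stuart, "The parametric complexity of operator learning," arXiv:2306.15924.

[6] S. Lanthaler, R. Molinaro, P. Hadorn, S. Mishra, "Nonlinear reconstruction for operator learning of PDEs with discontinuities," ICLR, 2023.

[7] H. Schaeffer, "Neural network approximation and structural complexity of semilinear PDEs with lower bounds," arXiv:2610.40384.

[8] D. Z. Huang, A. M. Stuart, "Cost-accuracy trade-offs: neural operator vs classical numerical solver," arXiv:2609.24021.

[9] N. Ailon, "An $\Omega((n\log n)/R)$ lower bound for Fourier transform computation in the $R$-well conditioned model," ACM Trans. Comput. Theory 8, 2016.

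[10] N. Pippenger, L. G. Valiant, "Shifting graphs and their applications," J. ACM 23, 1976.

[11] P. Afshani, C. B. Freksen, L. Kamma, K. G. Larsen, "Lower bounds for multiplication via network coding," ICALP, 2019.

[12] P. J. Olver, "Dispersive quantization," Amer. Math. Monthly 117, 2010.

[13] W. Zudilin, "Two hypergeometric tales and a new irrationality measure of $\zeta(2)$," Ann. Math. Québec 38, 2014.

[14] B. Li, Y. Wu, "An unfiltered low-regularity integrator for the KdV equation with solutions below $H^1$," arXiv:2206.09320.

[15] OpenAI, "Finite tensor savings and exact Fourier circuits," preprint, github.com/openai/math, 2026.

[16] L. G. Valiant, "Graph-theoretic arguments in low-level complexity," MFCS, 1977.

[17] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," Neural Networks 94, 2017.

[18] A. Cohen, R. DeVore, C. Schwab, "Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDEs," Anal. Appl. 9, 2011.

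[19] T. Kappeler, J.-C. Molnar, "On the extension of the frequency maps of the KdV and the KdV2 equations," arXiv:1605.06690.

[20] M. B. Erdoğan, N. Tzirakis, "Global smoothing for the periodic KdV evolution," Int. Math. Res. Not., 2013.

[21] T. Kappeler, B. Schaad, P. Topalov, "Qualitative features of periodic solutions of KdV," arXiv:1110.0455.

[22] B. Green, T. Tao, "The quantitative behaviour of polynomial orbits on nilmanifolds," Ann. of Math. 175, 2012.

[23] M. Keel, T. Tao, "Endpoint Strichartz estimates," Amer. J. Math. 120, 1998.

## Appendix

### A. Proof of Theorem III.2

**Lemma A.1.** *Each network of size $S$ determines an undirected graph of degree at most three, whose vertices include the inputs and outputs, with the following property. Let $J$ be the Jacobian at an input where the network is $\kappa$-stable. Let $Z,U$ be matrices of norm at most two, with columns indexed by $a$. Let each $\varphi_a$ be $1$-Lipschitz on the graph and vanish at the inputs $i$ with $Z_{ia}\ne0$. Then*

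$$\sum_a\sum_{\text{outputs }j}\varphi_a(j)\,(JZ)_{ja}U_{ja}\le12\kappa^3S.\tag{4}$$

*Proof.* Form the computation graph. A node is a coordinate, followed through the layers that leave it untouched. Each nonzero weight or activation gives an edge $z\to z'$ with local derivative $w_{z'z}$.

Let $A_z$ and $B_z$ be the rows belonging to $z$ in $J_l\cdots J_1Z$ and $(J_L\cdots J_{l+1})^TU$, for any layer $l$ at which $z$ is present. Both matrices have norm at most $2\kappa$. Away from inputs and outputs, respectively,

$$A_{z'}=\sum_zw_{z'z}A_z,\qquad B_z=\sum_{z'}w_{z'z}B_{z'}.$$

Each sum uses one row or column of a single $J_l$. Hence every partial sum has Euclidean norm at most $2\kappa^2$.

For each $a$, put the signed flow $f_a=w_{z'z}A_{za}B_{z'a}$ on the edge $z\to z'$. At an internal node, inflow and outflow both equal $A_{za}B_{za}$. Input $i$ emits $Z_{ia}(J^TU)_{ia}$, and output $j$ absorbs $(JZ)_{ja}U_{ja}$.

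Replace each node by a path, with one vertex for each incoming edge, then the node itself, then one vertex for each outgoing edge. The new graph has degree at most three and at most $3S$ edges. It does not depend on the input.

Extend the flows along these paths. On a path edge, $(f_a)_a$ is the entrywise product of a partial sum above with $A_z$ or $B_z$. By Cauchy–Schwarz, every edge $e$, old or new, satisfies

$$\sum_a|f_a(e)|\le4\kappa^3.$$

Now sum $f_a(e)$ times the increment of $\varphi_a$ along $e$, over all $a$ and $e$. By conservation only the input and output terms remain. The input terms vanish, which proves (4). ∎

Fix a $\kappa$-stable network of size $S$ and error $\varepsilon$. Disjoint supports and interpolation give $\|v\|_s\le CM^s\|v\|$ on $V_M$.

**The grid must be fine.** The function $\psi_{M_0n}$ vanishes on the grid. Let $v$ be its multiple of norm $\delta n^{-s}$, with $\delta$ small. The network cannot distinguish $u_*$ from $u_*+v$, while their images under $G$ differ by at least $c_0\|v\|/2$. Hence $n\ge cK$.

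**The mean Jacobian.** Put $\eta=c_0^2/64$, $D=M^d$ and $r=\delta M^{-s}$. Choose first $\delta$, and then the constant in $M=\lfloor cK\rfloor$, small enough that

$$f(v)=\mathcal I_n\Psi(Z_n(u_*+v))-G(u_*)-E_*v$$

satisfies $\|f(v)\|\le\varepsilon+C\delta r\le\eta r$ on the ball of radius $r$ in $V_M$.

Let $Z$ and $U$ have columns $Z_n\phi_a$ and $Z_nE_*\phi_a$. We may take $M/n$ as small as we wish. Then (1) gives

$$\|Z\|,\|U\|\le2,\qquad\|\mathcal I_nU_a-E_*\phi_a\|\le\eta,\qquad|U_a|\ge c_0/2.$$

Let $v$ be uniform in the ball and $\xi$ uniform on the unit sphere. The divergence theorem gives $\mathbb E_v\partial_af=(D/r)\,\mathbb E_\xi[f(r\xi)\xi_a]$. The variables $\sqrt D\,\xi_a$ are orthonormal, so Bessel's inequality yields

$$\sum_a\|\mathbb E_v\partial_af\|^2\le Dr^{-2}\,\mathbb E_\xi\|f(r\xi)\|^2\le\eta^2D.$$

The chain rule holds for almost every $v$, because the gradient of a Lipschitz scalar function vanishes almost everywhere on the preimage of a null set. Therefore, for every background,

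$$\|\mathbb E_v[J]Z-U\|_{\rm F}\le2\eta\sqrt D.\tag{5}$$

**Counting distances.** Let $I_a$ be the set of inputs in the support of $\phi_a$. Then $|I_a|\le Cn^d/D$. Averaging over the background gives $\mathbb E\,U_{ja}^2\le\theta_MD/n^d$. At most $4^\ell|I_a|$ vertices lie within distance $\ell$ of $I_a$, so

$$\mathbb E\sum_{j:\ \operatorname{dist}(j,I_a)\le\ell}U_{ja}^2\le C4^\ell\theta_M.$$

Take the largest integer $\ell$ for which the right side is at most $c_0^2/8$. If $\ell<1$, then (2) follows from $S\ge n^d$. Otherwise apply (4) with $\varphi_a=\min\{\ell,\operatorname{dist}(\cdot,I_a)\}$, and average over $v$ and $u_*$. By (5),

$$12\kappa^3S\ge\ell D\Big(\frac{c_0^2}4-\frac{c_0^2}8-4\eta\Big)=\frac{c_0^2}{16}\,\ell D.$$

This proves (2).

**Bounded depth.** We split $J$ into a sparse part and a part of low rank, in the manner of [16]. For $b\ge1$, set to zero all columns of weight matrices with more than $b$ nonzero entries. Let $J'$ be the product of the resulting factors, with the activation derivatives unchanged.

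By telescoping, $J-J'$ is a sum of at most $S/b$ rank-one matrices of norm at most $\kappa^L$. Column $a$ of $J'Z$ has norm at most $2\kappa^L$ and is supported in a fixed set of at most $b^L|I_a|$ outputs. Hence (5) gives

$$cD\le\mathbb E\langle JZ,U\rangle_{\rm F}\le C\kappa^L\big(S/b+D\sqrt{b^L\theta_M}\big).$$

Choose $b=(c'\kappa^{-2L}/\theta_M)^{1/L}$ with $c'$ small to obtain (3). If this $b$ is below one, (3) follows from $S\ge n^d$.

**Random networks.** The bound $n\ge cK$ is unchanged, and (5) holds in mean square. The graph is independent of $u_*$, so both arguments go through after also averaging over the network. ∎

### B. Networks of Bounded Gain

Say that a map has *gain* $\Lambda$ if it equals $\Lambda\Psi$, where $\Psi$ uses the activation $|\cdot|$ and weight matrices of norm at most one. Substituting $|x|=x_++(-x)_+$ gives a ReLU network of comparable size that is $2\max(1,\Lambda)$-stable. It therefore suffices to construct maps of bounded gain. Such maps are globally Lipschitz.

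For $r>0$, the map $r\Psi(\cdot/r)$ is obtained by rescaling biases. Consequently gains multiply under composition, and a direct sum has the largest gain of its parts.

Gains also add under sums. To form $\sum\Lambda_i\Psi_i$, put $r_i^2=\Lambda_i/\sum_j\Lambda_j$, send $x$ to $(r_ix)_i$, apply $r_i\Psi_i(\cdot/r_i)$, and add with weights $r_i$. In each of these operations sizes add, with an overhead proportional to the input and output dimensions of the parts.

Complex numbers are stored as pairs. The radix-two FFT is a product of sparse unitary matrices and has gain one.

**Lemma B.1.** *The following maps have gain $O(1)$.*

*(a) An approximation of $xy$ on $[-2,2]^2$ with error $\delta<1/2$, of size $O(\log(1/\delta))$.*

*(b) Convolution of $n$-periodic sequences with a filter supported in $|j|\le b$, where $1\le b\le Cn$, whose symbol is bounded by $C$. The size is $O(n\log2b)$. Likewise, any circulant matrix of order $n$ and norm at most one, with size $O(n\log2n)$.*

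*(c) For a fixed integer $p\ge1$ and $n'\ge n/2$, a matrix $L_{n,n'}$ with $O(n'^d)$ nonzero entries such that*
$$|L_{n,n'}Z_nv-Z_{n'}v|\le Cn^{-p}\|v\|_p$$
*for trigonometric polynomials $v$ of degree below $\min(n,n')/2$.*

*Proof.* (a) We rescale Yarotsky's construction [17]. On $[0,1]$,
$$x^2=x-\sum_{j\ge1}2^{-j}y_j,\qquad y_0=x,\quad y_j=2^{-j}-|y_{j-1}-2^{-j}|.$$
Updating $y_j$ and the running sum has gain $1+2^{-j}$, and these gains have bounded product. The error after $m$ steps is at most $4^{-m}$. Finally, $xy=4|(x+y)/4|^2-4|(x-y)/4|^2$.

(b) We use overlap-save convolution. Split the outputs into $\lceil n/b\rceil$ intervals of length at most $b$. For each, copy the at most $3b$ inputs needed and pad to a power of two in $[8b,16b)$. Apply the FFT, the symbol and the inverse FFT, then restrict. Each input is copied $O(1)$ times.

For a circulant, extend its kernel periodically and multiply by $(1-|j|/n)_+$. This filter acts in the same way on periodic sequences. By positivity of the Fejér kernel, its symbol is a convex combination of the eigenvalues.

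(c) For $d=1$, interpolate each target from $p$ adjacent source points. Rows have $p$ entries, columns have $O(n'/n)$ entries, and the entries are $O(\sqrt{n/n'})$. Schur's test bounds the norm. By Taylor's formula, the squared error in the value at $y$ is at most $Cn^{1-2p}\int_{|x-y|\le p/n}|v^{(p)}|^2$. Average over the targets. For $d>1$, take tensor products and change one factor at a time. ∎

### C. Proof of Theorem III.4

We use Cauchy estimates on polydiscs as in [18], with one variable for each dyadic block. Fix a small $\eta>0$ and then a large integer $j_0$. Constants written $C_1$ do not depend on $j_0$. We may assume that $n$ is large.

**Expansion.** For $u\in B$, write $u=u_0+\sum_{j>j_0}u_j$. Here $u_0$ contains the frequencies $|k|_\infty\le2^{j_0}$, and $u_j$ those with $2^{j-1}<|k|_\infty\le2^j$. Then $\|u_j\|\le R'2^{-js}$ with $R'=2^sR$.

Dividing the real Fourier coordinates of $u_0$ by $R\langle k\rangle^{-s}$ parametrizes it as $u_0(y)$, with $y$ in a cube $[-1,1]^{D_0}$. Since $s>d/2$, the image of this cube lies in an $L^2$ ball independent of $j_0$. Let $\rho$ be the radius that Assumption III.3 assigns to this ball.

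Let $w_j$ be complex blocks with $\|w_j\|\le2^{j(\beta-\eta)}$. For large $j_0$, their sum has $H^{-\beta}$ norm below $\rho/2$. Writing $\tau_xu=u(\cdot+x)$, we see that

$$F\Big(\tau_xu_0(y)+\sum_j\zeta_jw_j\Big)$$

is holomorphic and bounded in $H^{\sigma-\beta}$ for $|\zeta_j|\le1$, for $y$ in a complex neighborhood of the cube, and for $x$ in a complex strip.

Expand it in tensor Chebyshev polynomials $T_\mu(y)$, in characters $e_h(x)$, and in monomials $\zeta_{j_1}\cdots\zeta_{j_m}$ with $\mathbf j=(j_1\ge\dots\ge j_m)$. The coefficient $P_{\mu h\mathbf j}(w)$ is a polynomial, homogeneous in each block. By Cauchy's estimates, its $H^{\sigma-\beta}$ norm is at most $Ce^{-c(|\mu|+|h|)}$.

Equivariance gives $\tau_zP_{\mu h\mathbf j}(w)=e_h(z)P_{\mu h\mathbf j}(\tau_zw)$. Thus each monomial in $w$ feeds a single output frequency:

$$P_{\mu h\mathbf j}(w)=\sum_{k_1,\dots,k_m}c_{\mathbf k}\,\hat w(k_1)\cdots\hat w(k_m)\,e_{h+k_1+\dots+k_m},\tag{6}$$

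where $k_i$ runs over block $j_i$, and $c_{\mathbf k}$ is symmetric within equal blocks.

Put $N_i=2^{j_i}$, $\Pi=N_1\cdots N_m$ and $\Pi'=\Pi/N_1$. For $m=0$, set $N_1=\Pi=\Pi'=1$. Since $\Pi\ge2^{mj_0}$, each factor $C_1^m$ below is at most $\Pi^\eta$ when $j_0$ is large. The number of $\mathbf j$ with $\Pi=2^l$ is at most the number of partitions of $l$, which is $O(\Pi^\eta)$.

The output frequencies in (6) satisfy $\langle k\rangle\le\langle h\rangle(m+1)N_1$. Homogeneity and polarization, which costs at most $e^m$, therefore give

$$\|P_{\mu h\mathbf j}(w)\|\le A\prod_i\|w_{j_i}\|,\qquad|c_{\mathbf k}|\le A,\qquad A=Ce^{-c(|\mu|+|h|)}N_1^{-\sigma}\Pi'^{-\beta}\Pi^{2\eta}.\tag{7}$$

**Truncation.** Since $\sigma\le\beta$, for $u\in B$ the terms of

$$F(u)=\sum_{\mu,h,\mathbf j}T_\mu(y)P_{\mu h\mathbf j}(u)$$

have norm at most $Ce^{-c(|\mu|+|h|)}\Pi^{-s-\sigma+3\eta}$. The identity holds when $u$ has finitely many blocks, and extends to $B$ by uniform convergence and continuity.

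Take $\eta\le\sigma/8$ and $M=n^{s/(s+\sigma/2)}$. Keep the terms with $\Pi\le M$ and $|\mu|+|h|\le C\log n$. The error is $O(n^{-s})$. At most $M^\eta\log^Cn$ terms remain, and they involve only frequencies up to $M'=CM\log n$.

**Realizing one term.** We use three stages.

1. For each tuple $\mathbf k$ in (6), copy $y$ and the numbers $z_i=N_i^s\hat u(k_i)/R'$, which lie in the unit disc. A coordinate in position $i$ is copied at most $C_1^m(\Pi/N_i)^d$ times, and $y$ at most $C_1^m\Pi^d$ times. Since $s>d/2$, this linear map has norm at most $CC_1^mN_1^s\Pi'^{d/2}$.

2. In parallel for all tuples, compute $T_\mu(y)z_1\cdots z_m$. Use Lemma B.1(a) and the recursion $T_l=2T_{\lfloor l/2\rfloor}T_{\lceil l/2\rceil}-T_{l\bmod2}$, whose depth is $O(\log l)$. The gain is at most $CC_1^m(1+|\mu|)^C$. Exact intermediate values have modulus at most one, and errors grow by at most a fixed power of $n$. Any prescribed accuracy $n^{-C}$ thus costs $\log^{O(1)}n$ per tuple.

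3. Multiply by $c_{\mathbf k}R'^m\Pi^{-s}$ and add into the output frequencies. Each tuple feeds one frequency. Each frequency receives at most $C_1^m\Pi'^d$ tuples, because it determines $k_1$ from $k_2,\dots,k_m$. This linear map has norm at most $C_1^mA\,\Pi^{-s}\Pi'^{d/2}$.

By (7), the gain of the term is at most

$$Ce^{-c(|\mu|+|h|)}N_1^{-\sigma}\Pi'^{\,d-s-\beta}\Pi^{3\eta}.$$

These gains are summable if $4\eta<\min(\sigma,s+\beta-d)$. Add the terms and take the real part. The result acts on Fourier coefficients, has bounded gain and error $O(n^{-s})$, and has size at most $M^{d+2\eta}\log^Cn$. For small $\eta$ this is $o(n^d)$.

**Passing to the grid.** Choose a power of two $n_1$ comparable to $\sqrt{nM'}$. On trigonometric polynomials of degree at most $M'$, put $Y=L_{n_1,n}Z_{n_1}$, with $Z_{n_1}$ computed by FFT. Since $M'\le n^{1-c}$, this map has size $O(n^d)$ and bounded gain. For a large fixed $p$,

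$$\|Y-Z_n\|\le C(M'/n_1)^p\le Cn^{-s}.$$

Transposing each factor realizes $Y^*$ with the same size and gain bounds. By (1), $Y^*Z_nu$ is within $Cn^{-s}$ of the truncation of $u$ to degree $M'$. Compose $Y^*$, the network above, and $Y$. ∎

### D. Proof of Theorem IV.1

**Positive viscosity.** Choose $\max(0,1-s)<\beta<1/2$, and let $\bar u$ denote the mean of $u$. The Cole–Hopf formula is

$$G(u)=\bar u-2\nu\,\partial_x\log\Big[e^{t(\nu\partial_x^2-\bar u\partial_x)}\exp\big(-\partial_x^{-1}(u-\bar u)/(2\nu)\big)\Big].$$

The primitive maps $H^{-\beta}$ into the continuous functions. The bracket therefore depends holomorphically on $u$ with values in $C^1$, and it is positive for real $u$. Closed balls of $L^2$ are compact in $H^{-\beta}$. Hence $F=G$ satisfies Assumption III.3 with $\sigma=\beta$, and $n=\lceil CK\rceil$ gives the upper bound.

The function $v=\delta n^{-s}(1-\cos6\pi nx)\cos2\pi x$ vanishes on the grid and lies in $B$ for small $\delta$. Also

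$$\|G(v)\|\ge\|e^{\nu t\partial_x^2}v\|-C\|v\|^2\ge cn^{-s}.$$

Since $G(0)=0$, error $\varepsilon$ forces $n\ge cK$.

**Zero viscosity.** Let $u_*$ be a constant drawn uniformly from $[-R/2,R/2]$. Galilean invariance gives $G(u_*+v)=u_*+\tau_{-tu_*}G(v)$. Conservation of the $L^2$ norm and the standard $H^s$ bound for small data give

$$\|G(v)-v\|\le\int_0^t\|u\|\,\|u_x\|_{L^\infty}\,dt'\le C\|v\|\,\|v\|_s.$$

Thus Assumption III.1 holds with $E_*=\tau_{-tu_*}$. The shift has bounded density on $\mathbb T$, so $\theta_M\le C\|\psi_M\|^2=C/M$. Apply (2). ∎

### E. Proof of Theorem IV.2

Let $S_t$ be the flow on mean-zero functions, and let $E_t$ be the multiplier $e^{2\pi i\alpha k^3}$. We use the following results, rescaled to our normalization.

- For $r\ge-1/2$, a real analytic diffeomorphism from mean-zero $H^r$ onto a weighted $\ell^2$ space turns $S_t$ into rotation of the $k$th coordinate with frequency $(2\pi k)^3+\omega_k^*$. The sequence $\omega^*$ is a real analytic function of the data with values in $\ell^2$ [19, Theorems 1.1 and 1.2].
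- For $0<\beta<1/2$ and $\sigma_0<1-2\beta$, the map $S_t-E_t$ takes bounded sets of real mean-zero $H^{-\beta}$ to bounded sets of $H^{\sigma_0-\beta}$, uniformly in $|t|\le T$ [20].
- For $s\ge0$, orbits of bounded sets of $H^s$ are bounded in $H^s$ [21, Corollary 1.1].
- If $|\sum_{k=1}^Me^{2\pi i(\alpha k^3+xk)}|\ge\delta M$ with $0<\delta<1/2$, then $|q\alpha-a|\le C\delta^{-C}M^{-3}$ for some integers $a$ and $1\le q\le C\delta^{-C}$ [22, Lemma 4.4].

**Analytic smoothing.** The coordinate rotations of a compact set form a compact set. By the first result, $S_t$ therefore extends holomorphically and boundedly to a uniform neighborhood of any compact subset of mean-zero $H^r$, uniformly in $|t|\le T$. Its derivative at zero is $E_t$. Taking $r=0$ gives, for small mean-zero $v$,

$$\|S_tv-E_tv\|\le C\|v\|^2.\tag{8}$$

Now choose $\max(0,1-s)<\beta<1/2$ and $0<\sigma_0<1-2\beta$. Put $F(u)=S_t(u-\bar u)-E_tu$. This map is bounded and holomorphic into $H^{-\beta}$ on a $\rho$-neighborhood of any given $L^2$ ball.

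Let $u+iv$ lie in the $\rho/4$-neighborhood. The $j$th dyadic block of $F(u+zv)$ has $H^{-\beta}$ norm at most $C$ for $|z|\le2$, and at most $C2^{-j\sigma_0}$ when $z$ is also real. The two-constants theorem on the upper half-disc bounds it by $C2^{-cj\sigma_0}$ at $z=i$. Summing the blocks verifies Assumption III.3 for a small $\sigma>0$, uniformly in $|t|\le T$.

**Upper bound in (b).** By Appendix C, it suffices to approximate $E_t$ with error $Cn^{-s}$, bounded gain and size $O(n\log(1+Q(n)))$. By (1), we may assume that the input has degree below $n/2$.

If $Q(n)=n$, use the circulant case of Lemma B.1(b). Otherwise choose $a,q$ attaining $Q(n)$, and put $\lambda=n^3(\alpha-a/q)$. Then $q,|\lambda|\le Q(n)<n$, and the symbol factors as

$$e^{2\pi iak^3/q}\cdot e^{2\pi i\lambda\xi^3},\qquad\xi=k/n.$$

The first factor is $q$-periodic, so it is a combination of translations by multiples of $1/q$. On the grid of size $n'=q\lceil n/q\rceil$, it acts as $n'/q$ orthogonal circulants of order $q$. Pass to this grid and back by Lemma B.1(c), with $p=\lceil s\rceil$. The error is $O(n^{-s})$ and the size is $O(n\log2q)$.

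For the second factor, take an even smooth cutoff $\chi$, supported in $(-1/2,1/2)$ and equal to one near zero. Let $h_j$ be the Fourier coefficients of $\chi(\xi)e^{2\pi i\lambda\xi^3}$; they are real. For $|j|>2+2|\lambda|$, integration by parts gives $|h_j|\le C|j|^{-p-2}$, uniformly in $\lambda$.

Replace this tail by the filter on $\{0,\dots,p-1\}$ with the same moments of order below $p$. Its coefficients are bounded, because those moments are. The resulting filter has length $O(1+|\lambda|)$. Its symbol differs from $e^{2\pi i\lambda\xi^3}$ by at most $C|\xi|^p$ on $|\xi|\le1/2$, and in particular is bounded. Lemma B.1(b) applies it with size $O(n\log(2+|\lambda|))$, and the error is $O(n^{-s})$.

Finally, $Q$ is nondecreasing and $Q(bK)\le b^3Q(K)$ for $b\ge1$. Taking $n=\lceil CK\rceil$ proves the upper bound.

**Lower bound in (b).** Take $u_*=0$, $E_*=E_t$, and $\phi$ of mean zero. Assumption III.1 follows from (8).

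The fourth result above bounds the exponential sum of length $m$ by $CmQ(m)^{-\gamma}$, for some $0<\gamma\le1/3$. By the growth property of $Q$, this is at most $C\max(m,M)Q(M)^{-\gamma}$. Since $\hat\phi$ is a Schwartz function, summation by parts in

$$E_t\psi_M(x)=M^{-1}\sum_{k\ne0}\hat\phi(k/M)\,e^{2\pi i(\alpha k^3+kx)}$$

gives $\theta_M\le CQ(M)^{-2\gamma}$. Apply (2).

**Lower bound in (a).** Galilean invariance gives

$$G(u)=\bar u+\tau_{-t\bar u/2}\,S_t(u-\bar u).\tag{9}$$

Let $u_*$ be uniform on $[-R/2,R/2]$, let $\phi$ have mean zero, and put $E_*=\tau_{-tu_*/2}E_t$. Assumption III.1 follows from (8). The shift has bounded density, so $\theta_M\le C\|E_t\psi_M\|^2=C/M$. Apply (2).

**Upper bound in (a).** Let $n$ be a power of two. The constructions above and an FFT produce $\bar u$ and the Fourier coefficients of $w=S_t(u-\bar u)$, with error $O(n^{-s})$, bounded gain and size $O(n\log n)$. Also $\|w\|_s\le C$. It remains to apply the shift in (9) with bounded gain. Since that stage will be Lipschitz, we may analyze it on exact inputs.

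For $0<k<n/2$, we approximate $ze^{i\vartheta}$ on $|z|\le1$, $|\vartheta|\le Cn$. Starting from $|\vartheta|$, apply the folds $\vartheta\mapsto|\vartheta-2^j\pi|$ for $j$ decreasing to one. These $O(\log n)$ folds have gain one, preserve the cosine, and end in $[0,2\pi]$.

On that interval, Lemma B.1(a) evaluates the Taylor series of the cosine to accuracy $(k/n)^s$, with size $O(\log^C(n/k))$ and gain at most $\sum_mC^m/m!$. The sine is a shifted cosine. Multiply by $z$ with accuracy $n^{-s}$. This gives a map $g_k(z,\vartheta)$ of bounded gain and error at most $C|z|(k/n)^s+Cn^{-s}$. The sizes of all the $g_k$ sum to $O(n\log n)$.

Choose $r_k=Ck^{-s}\ge|\hat w(k)|$, and output

$$r_k\,g_k\big(\hat w(k)/r_k,\,-\pi kt\bar u\big).$$

The map $r_kg_k(\cdot/r_k)$ has the same gain as $g_k$. The linear map $\bar u\mapsto(r_kk\bar u)_k$ has bounded norm because $s>3/2$. So the whole stage has bounded gain. Its squared error is at most

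$$C\sum_k\big(|\hat w(k)|^2(k/n)^{2s}+r_k^2n^{-2s}\big)\le Cn^{-2s}.$$

Insert the mean and the conjugate frequencies, and apply the inverse FFT. ∎

### F. Proof of Theorem IV.3

**Wave equation, upper bound.** Put $\omega=\sqrt{-\Delta}$ and $X=L^3([0,t];L^6)$. The solution satisfies

$$u(\tau)=\frac{\sin\tau\omega}{\omega}\,g-\int_0^\tau\frac{\sin((\tau-\tau')\omega)}{\omega}\,u(\tau')^3\,d\tau'.$$

The first term has $X$ norm at most $C\|g\|_{-1/3}$. For $d=2$ this follows from $H^{2/3}\subset L^6$. For $d=3$ it is the Strichartz estimate with exponents $(3,6)$ [23], transferred to the torus by finite propagation speed. The integral is a bounded cubic map from $X$ into $L^\infty H^1\subset X$.

For real $g\in L^2$, energy conservation gives a solution in $L^\infty H^1$. The linearized integral at this solution is a Volterra operator on $X$, so the linearized equation is invertible. The analytic implicit function theorem makes $g\mapsto u$ holomorphic near $g$ in $H^{-1/3}$. These local extensions agree by uniqueness in $X$.

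By compactness of $L^2$ balls in $H^{-1/3}$, the map

$$F(g)=G(g)-\cos(t\omega)g=-\int_0^t\cos((t-\tau)\omega)\,u(\tau)^3\,d\tau$$

satisfies Assumption III.3 with $\sigma=\beta=1/3$. Apply Appendix C to $F$, and compute $\cos(t\omega)$ by FFT.

**Wave equation, lower bound.** Take $u_*=0$ and $E_*=\cos(t\omega)$. We have $\|F(v)\|\le C\|v\|^3$ for small $v$.

On $\mathbb R^d$, the classical decay estimate is $\|\cos(\tau\omega)\phi\|_{L^\infty}\le C\tau^{-(d-1)/2}$. Rescale it and periodize. Finite propagation speed leaves $O(1)$ overlapping copies, so $\theta_M\le CM^{-(d-1)}$. The same estimate at time $2t$ gives

$$\|E_*\phi_a\|^2=\tfrac12+\tfrac12\langle\cos(2t\omega)\phi_a,\phi_a\rangle=\tfrac12+O(M^{-1/2}).$$

Thus Assumption III.1 holds, and (2) gives the lower bound.

**Euler equations.** Choose $\phi$ divergence free, and let $u_*$ be a constant vector, uniform in $|u_*|\le R/2$. Galilean invariance gives $G(u_*+v)=u_*+\tau_{-tu_*}G(v)$. The Leray projection is an $L^2$ contraction, so the estimate of Appendix D again yields $\|G(v)-v\|\le C\|v\|\,\|v\|_s$ for small data. Assumption III.1 holds with $E_*=\tau_{-tu_*}$, and $\theta_M\le CM^{-d}$. Apply (2). ∎
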